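\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\proofof}[1]{\begin{flushleft}\textbf{Proof of #1}\end{flushleft}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{\textbf{Admissible Multiple Testing with Exact False Discovery Rate Under Arbitrary Covariance Dependence}}
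\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider simultaneous tests of $n$ normal means whose covariance matrix is
known but otherwise arbitrary. In this setting the Benjamini--Hochberg (BH)
procedure can be inadmissible and can exceed its nominal false discovery rate
(FDR), while the admissible residual-based step-down procedures carry no FDR
guarantee. For every positive-definite covariance matrix and every level
$\alpha$, we construct a nonrandomized procedure that is admissible under the
vector of individual $0$--$1$ losses and whose FDR equals $\alpha n_0/n$ at
every mean vector, where $n_0$ is the number of true nulls. In the one-sided
problem it is the only admissible procedure with this FDR. In the two-sided
problem it is the only one that also divides the FDR equally between the two
signs. Under independence it is the BH procedure. Under every covariance it
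retains, in expectation, a basic power guarantee of BH: among the correctly
signed statistics with $p$-value at most $t$, it leaves on average at most
$nt/\alpha$ unrejected. Under weak dependence with a nonvanishing proportion of
signals, it agrees with BH on all but a vanishing fraction of the hypotheses.
The construction also gives admissible procedures with exact FDR for $t$-tests
in linear regression and for edge tests in Gaussian graphical models. The
procedure is the limit of a monotone iteration; we do not give an efficient
algorithm for it.
\end{abstract}

\section{Introduction}\label{SEC_INTRO}

A procedure for testing many hypotheses at once is usually judged in two ways.
It should control a global error rate, and it should not be possible to improve
on its individual tests at every parameter value. For independent normal
statistics, the procedure of \citet{BH1995} meets both requirements. When $n_0$
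of the $n$ null hypotheses are true, its false discovery rate (FDR) at level
$\alpha$ is exactly $\alpha n_0/n$, and each test that it induces is admissible.
In applications, however, the statistics are typically correlated, and both
properties can then fail.

Consider first the error rate. \citet{BY2001} showed that the BH procedure
controls the FDR under positive regression dependence, and under any dependence
if its level is divided by $\sum_{j\le n}1/j$. Some correction is needed even for
two-sided Gaussian tests \citep{Dobriban2026}, and no constant factor suffices
for all levels \citep{Lei2026}. \citet{Wei2026} has recently obtained a
correction that does not depend on $n$: for two-sided Gaussian tests, BH at level
$q<1/e$ has FDR at most $eq\{1+\log(1/(eq))\}$. To guarantee an FDR of $0.05$
through this bound, one must take $q\approx0.0032$.

More can be done when the covariance matrix is known. Shifted BH procedures
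\citep{SZ2025,GS2026} modify the $p$-values using the conditional variances. The
conditional calibration of \citet{FL2022} bounds the contribution of each
hypothesis to the FDR, given a statistic that is sufficient under that
hypothesis. Since these contributions are coupled through the number of
rejections, \citet{FL2022} replace that number by an estimate. A low estimate
makes the procedure conservative, and a high one has to be repaired by randomly
discarding rejections. Other recent work enlarges the rejection sets of such
procedures \citep{Ramdas2026}, or identifies $e$-value procedures whose rejection
sets cannot be enlarged \citep{SW2026}. That notion of dominance does not compare
the risks of the individual tests.

Risk comparisons were the subject of a series of papers by Cohen and Sackrowitz.
They showed that, in common correlated normal models, the tests induced by BH and
by other stepwise procedures are inadmissible \citep{CS2005a,CS2008}. This led
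\citet{CSX2009} to the Maximum Residual Down (MRD) procedure, which is admissible
under the vector of individual $0$--$1$ losses for every covariance matrix.
\citet{GC2026a} proved the same for a large class of step-down procedures built
from monotone transformations of the MRD residuals. They pointed out that
admissibility says nothing about the FDR, and ended their paper by asking whether
a residual-based procedure can be admissible and also give useful FDR control
under general dependence.

The difficulty is that the two requirements are met by operations that interfere
with each other. An inadmissible test can be improved by rearranging its
rejection region, but this changes the number of rejections, which is the
denominator in the FDR contribution of every other hypothesis. Conversely, the
randomized repair of conditional calibration destroys admissibility. Raising the
cutoffs of a residual step-down procedure does not help either.
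Proposition~\ref{PROP_MRD} below exhibits covariance matrices for which every
member of the class of \citet{GC2026a} with unbounded scores has worst-case FDR
at least $1/3$.

We answer the question affirmatively by a different use of the residuals. The
\emph{residual-calibrated} (RC) procedure rejects a hypothesis when its residual
leaves an interval determined by the other residuals. The intervals solve the
coupled calibration equations exactly, with no estimate of the number of
rejections. For every positive-definite covariance matrix we prove the following.
\begin{enumerate}
\item The RC procedure is nonrandomized and admissible, and its FDR equals
$\alpha n_0/n$ at every mean vector (Theorem~\ref{THM_MAIN}).
\item These properties characterize it, provided that in the two-sided problem
the FDR is divided equally between the signs. Under independence it coincides
with BH, so this is also a characterization of the BH procedure
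(Theorems~\ref{THM_MAIN} and~\ref{THM_ONE_SIDED}).
\item It satisfies finite-sample power bounds that involve neither the covariance
matrix nor a factor $\log n$ (Theorem~\ref{THM_POWER}). The first of them has the
same constant as the corresponding bound for BH at the uncorrected level $\alpha$.
\end{enumerate}
We also show that RC is asymptotically equivalent to BH under weak dependence
(Theorem~\ref{THM_WEAK}), and that an arbitrary procedure has an admissible
counterpart with comparable FDR and discoveries (Theorem~\ref{THM_TRANSFER}).
Finally, the construction extends to continuous exponential families, including
linear regression with unknown variance (Theorem~\ref{THM_EXPFAM}).

The closest earlier work is \citet{FL2022}, and we take several ideas from it.
Conditioning the FDR contributions, allowing data-dependent budgets for them, and
applying this to regression and graphical models are all due to those authors.
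Our iteration is their recursive refinement, applied to plain $p$-value cutoffs
and separately to the two signs. They show that refining a procedure that needs
no randomization enlarges its rejection set and keeps the FDR bound. Our starting
observation is that their conditioning statistic is the one that appears in the
admissibility criterion of \citet{MT1967}. The two main new arguments concern the
limit of the iteration. One shows that the calibration equations have exactly one
solution. The other shows that a procedure which spends its whole FDR budget
cannot miss many small $p$-values. To our knowledge, no earlier procedure has
been shown to combine admissibility, FDR control and power of the BH type under
arbitrary covariance.

Section~\ref{SEC_FORMULATION} states the problem and defines the procedures.
Section~\ref{SEC_MAIN} treats admissibility, exact FDR and uniqueness for
two-sided tests, and Section~\ref{SEC_POWER} treats power.
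Section~\ref{SEC_EXTENSIONS} covers one-sided tests and other exponential
families. Section~\ref{SEC_DISCUSSION} describes what the results leave open.
The proofs are in Appendix~\ref{SEC_APPENDIX}.

\section{Problem Formulation and Residual-Calibrated Testing Procedures}
\label{SEC_FORMULATION}

Let $\bs X\sim N_n(\bth,\bSig)$, where $\bth\in\mathbb R^n$ is unknown and
$\bSig=((\sigma_{ij}))$ is known and positive definite. After rescaling the
coordinates we may assume that $\sigma_{ii}=1$. We test
\begin{equation}\label{EQ_PROBLEM}
H_{0i}:\theta_i=0\quad\text{against}\quad H_{Ai}:\theta_i\neq0,
\qquad i=1,\dots,n,
\end{equation}
and write $n_0$ for the number of true nulls. Throughout, $\alpha\in(0,1)$,
$\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and
$z_p=\bar\Phi^{-1}(p)$. The $p$-value and the sign of the $i$th statistic are
$P_i=2\bar\Phi(|X_i|)$ and $s_i=\operatorname{sign}X_i$.

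A procedure is a vector $\bs\phi=(\phi_1,\dots,\phi_n)$ of test functions, and
procedures that agree almost everywhere are identified. The vector loss has
components
\begin{equation}\label{EQ_LOSS}
\ind\{\theta_i=0\}\,\phi_i(\bs X)+\ind\{\theta_i\neq0\}\,\{1-\phi_i(\bs X)\},
\qquad i=1,\dots,n.
\end{equation}
A procedure is \emph{admissible} if no other procedure has expected loss at most
as large in every component at every $\bth$, and smaller in some component at
some $\bth$. Equivalently, every $\phi_i$ is an admissible test.

For a nonrandomized procedure let $R=\sum_i\phi_i$, and call
$v_i=\phi_i/\max(R,1)$ the \emph{share} of the $i$th hypothesis. Then
\begin{equation}\label{EQ_SHARES}
\sum_{i=1}^n v_i=\ind\{R>0\},\qquad
\FDR(\bth)=\sum_{i:\theta_i=0}\E_{\bth}\,v_i .
\end{equation}
We write $\FDR=\FDR^++\FDR^-$, where
$\FDR^{\pm}(\bth)=\sum_{i:\theta_i=0}\E_{\bth}[v_i\ind\{s_i=\pm1\}]$ is the part
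due to false discoveries of the given sign.

Put $\bs Y=\bSig^{-1}\bs X$. The first-stage MRD residuals are the standardized
coordinates $U_j=Y_j/\{(\bSig^{-1})_{jj}\}^{1/2}$. A procedure in the class of
\citet{GC2026a} starts by computing scores $h_j(|U_j|)$, with each $h_j$ strictly
increasing. If the largest score exceeds a cutoff, it rejects the corresponding
hypothesis and continues with the remaining coordinates. MRD and its version with
Gavrilov--Benjamini--Sarkar cutoffs \citep{GC2026b} have $h_j(u)=u$. The first
stage is already incompatible with FDR control.

\begin{prop}\label{PROP_MRD}
Let $n\ge3$. Suppose that $X_1,X_2,X_3$ have common correlation $\rho\in(1/2,1)$
and are independent of the other coordinates. Then every procedure of the above
form with $h_j(u)\to\infty$ as $u\to\infty$ has $\sup_{\bth}\FDR(\bth)\ge1/3$,
whatever its cutoffs and later stages.
\end{prop}

\begin{proof}
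See Appendix.
\end{proof}

The reason is that the residual of a true null can have a larger mean than those
of the signals. We therefore do not rank the residuals. We judge each residual
against its null distribution given the others.

Since $\operatorname{Cov}(X_i,Y_j)=0$ for $j\ne i$, the statistic $X_i$ is
independent of $\bs Y_{-i}=(Y_j)_{j\neq i}$. Moreover,
$X_i=Y_i+\sum_{j\ne i}\sigma_{ij}Y_j$. Set
\[
W_i=(\bs Y_{-i},s_i).
\]
For $w=(\bs y_{-i},s)$ and $0<p<1$, exactly one sample point $\bs\xi_i(p,w)$ has
$W_i=w$ and $P_i=p$. We call $\{\bs\xi_i(p,w):0<p<1\}$ a \emph{ray} of the $i$th
hypothesis. It is a half-line parallel to the $i$th column of $\bSig$. When the
ray is understood, $\int_a^b g\,dp$ stands for $\int_a^b g(\bs\xi_i(p,w))\,dp$.
The conditional density of $P_i$ given $W_i=w$ is
\begin{equation}\label{EQ_DENSITY}
f_i(p\mid w)=\frac{\exp\{s\theta_iz_{p/2}-\theta_i^2/2\}}{2\Phi(s\theta_i)} .
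\end{equation}
Most of our arguments use only the following three properties.
\begin{itemize}
\item[(P1)] The density $f_i(\cdot\mid w)$ is positive, and equals one if
$\theta_i=0$.
\item[(P2)] It is nonincreasing if $s\theta_i\ge0$.
\item[(P3)] There is a bounded Borel function $Q$ on the sample space that is
strictly decreasing in $p$ along every ray of every hypothesis.
\end{itemize}
For (P3), take $Q(\bs x)=\arctan(\bs x\tp\bSig^{-1}\bs x)$ and note that
$\bs x\tp\bSig^{-1}\bs x-x_i^2$ is constant along each ray of the $i$th
hypothesis. By (P1) and Fubini's theorem, a null set of sample points meets almost
every ray in a null set of values of $p$.

A \emph{cutoff system} is a vector $\tau=(\tau_1,\dots,\tau_n)$ of Borel functions
with values in $[0,1]$. It defines the procedure and the counts
\begin{equation}\label{EQ_CUTOFF}
\phi_i^\tau=\ind\{P_i\le\tau_i(W_i)\},\qquad
R_i^\tau=1+\sum_{j\ne i}\phi_j^\tau ,
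\end{equation}
so that its shares are $v_i^\tau=\phi_i^\tau/R_i^\tau$. We say that the procedure
\emph{spends} $\int_0^1v_i^\tau\,dp$ on a ray. By (P1), this is the conditional
FDR contribution of the $i$th hypothesis when it is true.

A \emph{budget} is a vector $\kappa$ of nonnegative Borel functions $\kappa_i(w)$.
Given $\kappa$, define a new cutoff system $\cT\tau$ by
\begin{equation}\label{EQ_OPERATOR}
(\cT\tau)_i(w)=\max\Big\{t\in[0,1]:\int_0^t\frac{dp}{R_i^\tau}\le\kappa_i(w)\Big\}.
\end{equation}
We call $\tau$ \emph{calibrated} if $\cT\tau=\tau$ almost everywhere. An
equivalent condition is that, on almost every ray,
\begin{equation}\label{EQ_CALIBRATED}
\int_0^1v_i^\tau\,dp=\min\Big\{\kappa_i(w),\ \int_0^1\frac{dp}{R_i^\tau}\Big\}.
\end{equation}
The main case is $\kappa_i\equiv\alpha/n$. Since $1\le R_i^\tau\le n$, calibration
then means that exactly $\alpha/n$ is spent on almost every ray, and it forces
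$\alpha/n\le\tau_i\le\alpha$. It can be written as
\begin{equation}\label{EQ_HARMONIC}
\tau_i(W_i)=\frac{\alpha}{n}\,
\Big\{\E_{\bs 0}\big[R^{-1}\,\big|\,W_i,\ P_i\le\tau_i(W_i)\big]\Big\}^{-1}.
\end{equation}
The BH cutoff is $\alpha R/n$. Equation~\eqref{EQ_HARMONIC} replaces $R$ by its
harmonic mean over the part of the ray on which $H_{0i}$ is rejected. These are
$n$ coupled functional equations, because $R$ depends on all the cutoffs.

\section{Admissibility and Exact False Discovery Rate for Two-Sided Testing}
\label{SEC_MAIN}

We begin with the criterion of \citet{MT1967}, on which \citet{CSX2009} and
\citet{GC2026a} also rely. We state it for a general exponential family and
include a short proof. The normal model is the case $\bs\eta=\bth$.

\begin{lem}\label{LEM_MT}
Let $\bs Y$ have a Lebesgue density proportional to
$h(\bs y)\exp(\bs\eta\tp\bs y)$, where $\bs\eta$ ranges over an open convex set
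that meets $\{\eta_i=0\}$. A test of $\eta_i=0$ against $\eta_i\ne0$ is admissible
if and only if, up to null sets, it is nonrandomized and accepts on an interval of
values of $y_i$ for each fixed $\bs y_{-i}$.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

For fixed $\bs y_{-i}$, the test $\phi_i^\tau$ accepts when
\[
-z_{\tau_i(\bs y_{-i},-1)/2}<y_i+\sum_{j\ne i}\sigma_{ij}y_j<z_{\tau_i(\bs y_{-i},1)/2}.
\]
Thus it rejects when the residual $U_i$ leaves an interval determined by the other
residuals. By Lemma~\ref{LEM_MT}, \emph{every cutoff system defines an admissible
procedure}. We may therefore choose the cutoffs with only the FDR in mind.

\begin{lem}\label{LEM_CALIBRATION}
For every budget there is a calibrated cutoff system $\tau$, and it is unique up
to null sets. Starting from the constant systems $0$ and $1$, we have
$\cT^\ell0\uparrow\tau$ and $\cT^\ell1\downarrow\tau$ almost everywhere as
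$\ell\to\infty$. Every cutoff system that spends at most the budget on almost
every ray is almost everywhere at most $\tau$.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

Existence follows from monotonicity: the more the other hypotheses are rejected,
the less a rejection of $H_{0i}$ costs. The same feedback suggests that there
could be several solutions, some with few rejections and some with many. This is
ruled out by (P3). In passing from a smaller solution to a larger one, each
hypothesis would move part of its share to points with smaller $Q$. Yet the total
share at each sample point would have to stay the same.

The \emph{residual-calibrated procedure} $\RC(\alpha)$ is the procedure
\eqref{EQ_CUTOFF} whose cutoffs are calibrated for the budget
$\kappa_i\equiv\alpha/n$.

\begin{thm}\label{THM_MAIN}
Consider problem \eqref{EQ_PROBLEM} with any $n$, any positive-definite $\bSig$
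and any $\alpha\in(0,1)$.
\begin{enumerate}
\item $\RC(\alpha)$ is admissible under the vector loss \eqref{EQ_LOSS}.
\item Its false discovery rate equals $\alpha n_0/n$. More precisely,
\begin{equation}\label{EQ_EXACT}
\FDR^+(\bth)=\FDR^-(\bth)=\frac{\alpha n_0}{2n}
\qquad\text{for every }\bth\in\mathbb R^n.
\end{equation}
\item It is the only admissible procedure that satisfies \eqref{EQ_EXACT}.
\item If $\bSig=\bs I$, it is the BH procedure at level $\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

Part~(iii) assumes nothing about the form of the competing procedure. It need not
be stepwise, equivariant or conditionally calibrated. In this sense $\RC(\alpha)$
is the only extension of BH to correlated normal statistics that keeps both its
admissibility and its FDR function.

\begin{remark}
The procedure also controls errors of sign. If $\theta_i\ne0$, the numerator of
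\eqref{EQ_DENSITY} is at most one on the rays with $s\theta_i<0$. Hence
$\E_{\bth}[v_i\ind\{s_i\theta_i<0\}]\le\alpha/(2n)$. If wrongly signed rejections
are counted as false discoveries, the FDR is therefore at most
$\alpha(n+n_0)/(2n)\le\alpha$. \citet{BY2005} proved this bound for BH under
independence.
\end{remark}

\section{Power of the Residual-Calibrated Procedure Under Arbitrary Dependence}
\label{SEC_POWER}

The Bonferroni procedure is also admissible and controls the FDR, so the value of
Theorem~\ref{THM_MAIN} depends on power. This is a real concern, because the
harmonic mean in \eqref{EQ_HARMONIC} is sensitive to small values of $R$. Moving
along a ray shifts all the correlated statistics, and a short stretch on which
they cease to be significant can exhaust the budget of that ray.

Such stretches cannot be common, because the shares at a sample point add up to at
most one. If many hypotheses exhausted their budgets at very small $p$-values,
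where the likelihood ratio is large, their expected shares under the true
parameter would add up to more than one. The next lemma makes this precise. We
call the index $i$ \emph{correctly signed} if $s_i\theta_i\ge0$. This includes all
true nulls.

\begin{lem}\label{LEM_MISSED}
Let $\bs\phi$ be defined by a cutoff system $\tau$. Let $g_1,\dots,g_n$ be
nonnegative Borel functions, $B$ a Borel set of sample points, and $c>0$. Suppose
that, for each $i$ and almost every ray of the $i$th hypothesis,
\begin{equation}\label{EQ_RAY_CONDITION}
\int_{\tau_i}^1g_i\,dp\le c\int_0^{\tau_i}v_i\ind_B\,dp .
\end{equation}
Then, for every $\bth$,
\[
\E_{\bth}\sum_{i=1}^ng_i\,(1-\phi_i)\,\ind\{s_i\theta_i\ge0\}\le c\,\Prob_{\bth}(B).
\]
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

Let $N(t)$ be the number of correctly signed indices with $P_i\le t$, and let
$M(t)$ be the number of these whose hypotheses are not rejected. The BH procedure
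at level $\alpha$ always has $M(t)\le nt/\alpha$. Indeed, if more than $nt/\alpha$
of the $p$-values are at most $t$, it rejects all of them. The RC procedure
satisfies the same inequality in expectation, with the same constant.

\begin{thm}\label{THM_POWER}
For every $n$, $\bSig$ and $\bth$, the procedure $\RC(\alpha)$ has the following
properties.
\begin{enumerate}
\item $\E_{\bth}M(t)\le nt/\alpha$ for every $t\in(0,1)$.
\item $\Prob_{\bth}(R\le2r)\le3\,\Prob_{\bth}\{N(\alpha r/n)<5r\}$ for every
$r\in(0,n]$.
\item If $S$ is a set of $k\ge1$ indices with $|\theta_i|\ge\mu>0$, then
\[
\frac1k\sum_{i\in S}\Prob_{\bth}(\phi_i=1,\ s_i\theta_i>0)\ \ge\
\Phi\Big(\frac\mu2-\frac1\mu\log\Big(1+\frac{2n}{\alpha k}\Big)\Big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

The bound in (iii) depends on $n$ only through the proportion $k/n$. For example,
let $\alpha=0.05$ and suppose that a tenth of the means are at least $5$ in
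absolute value. Their average power then exceeds $0.90$ for every $n$ and every
$\bSig$. For means equal to $5$, the power of the Bonferroni and
Benjamini--Yekutieli procedures tends to zero as $n\to\infty$.

\begin{remark}
Part~(iii) is asymptotically sharp for sparse signals. Suppose that there are
$k=o(n)$ nonzero means, each at least $\mu=\{2\log(n/k)\}^{1/2}+b$ in absolute
value, with $b$ fixed. Let $\alpha\to0$ with $\log(1/\alpha)=o(\mu)$. The argument
of $\Phi$ in (iii) then tends to $b$. Hence the FDR plus the expected fraction of
signals missed is at most $\bar\Phi(b)+o(1)$, uniformly over all $\bSig$ and
without knowledge of $k$. \citet{ACR2024} show that $\bar\Phi(b)$ is the limiting
minimax value of this risk over all procedures when $\bSig=\bs I$.
\end{remark}

Under weak dependence one can identify the decisions themselves. The covariance
condition in the next theorem is that of \citet{FHG2012}. It holds, for instance,
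when the eigenvalues of $\bSig$ are bounded or the correlations decay at any
polynomial rate.

\begin{thm}\label{THM_WEAK}
Fix $\alpha$ and let $n\to\infty$. Suppose that the empirical distribution of
$\theta_1,\dots,\theta_n$ converges weakly to a probability distribution on
$\mathbb R$ other than the point mass at zero, and that
$n^{-2}\sum_{i,j}|\sigma_{ij}|=O(n^{-\gamma})$ for some $\gamma>0$. Then the
expected number of hypotheses on which $\RC(\alpha)$ and the BH procedure at level
$\alpha$ disagree is $o(n)$.
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

In this regime BH rejects a positive fraction of the hypotheses, so admissibility
and exact finite-sample FDR cost no power to first order. Other budgets give a
comparison with procedures other than BH, including those that use weights, an
estimate of $n_0$, or the correlations themselves to gain power.

\begin{thm}\label{THM_TRANSFER}
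Let $\bs\psi$ be any procedure, possibly randomized, with rejection set
$\mathcal R_\psi$, and let $K>1$. There is a nonrandomized admissible procedure
$\bs\phi$, with rejection set $\mathcal R_\phi$, such that for every $\bth$,
\[
\FDR_{\phi}(\bth)\le K\,\FDR_{\psi}(\bth)
\quad\text{and}\quad
\E_{\bth}\frac{\#\{i\in\mathcal R_\psi\setminus\mathcal R_\phi:s_i\theta_i\ge0\}}
{\max(|\mathcal R_\psi|,1)}\le\frac1K .
\]
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

In particular, a sequence of procedures whose FDR tends to zero can be replaced by
admissible ones whose FDR tends to zero. The correctly signed discoveries lost in
the replacement form a vanishing fraction of all discoveries. The proof uses the
conditional FDR contributions of $\bs\psi$ as a budget, a device related to that
of \citet{LFL2022} for knockoffs.

\begin{remark}\label{REM_ITERATES}
Finitely many iterations already give most of the guarantees. Take the budget
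$\alpha/n$, and let $\bs\phi^{(\ell)}$ have cutoffs $\cT^\ell0$, so that
$\bs\phi^{(1)}$ is the Bonferroni procedure. Each $\bs\phi^{(\ell)}$ is admissible,
and has FDR at most $\alpha n_0/n$ because $\cT^\ell0\le\cT^{\ell+1}0$. The
Appendix shows that it satisfies $\E_{\bth}M(t)\le(1+n/\ell)\,nt/\alpha$. Also, by
Lemma~\ref{LEM_CALIBRATION}, for almost every observation the cutoffs $\cT^\ell0$
and $\cT^\ell1$ give the same decisions for some finite $\ell$. These are then the
decisions of $\RC(\alpha)$.
\end{remark}

\section{One-Sided Testing and Other Exponential Families}\label{SEC_EXTENSIONS}

\subsection{One-sided testing}

As in \citet{CSX2009} and \citet{GC2026a}, there are two formulations. The
point-null problem tests $\theta_i=0$ against $\theta_i>0$ on $[0,\infty)^n$. The
composite-null problem tests $\theta_i\le0$ against $\theta_i>0$ on $\mathbb R^n$.
The loss, the FDR and $n_0$ refer to the respective null hypotheses. In both
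problems we put $P_i=\bar\Phi(X_i)$ and $W_i=\bs Y_{-i}$, so that the rays are
whole lines. Now
\[
f_i(p\mid w)=\exp\{\theta_iz_p-\theta_i^2/2\}.
\]
Property (P1) holds, (P2) holds with the condition $\theta_i\ge0$, and (P3) holds
with $Q=\arctan\sum_jy_j$. Thus $\RC(\alpha)$ is defined as before. Its
characterization now needs no condition on signs.

\begin{thm}\label{THM_ONE_SIDED}
Let $\bSig$ be positive definite.
\begin{enumerate}
\item In the point-null problem, there is exactly one admissible procedure whose
FDR equals $\alpha n_0/n$ for every $\bth$. It is $\RC(\alpha)$, and it coincides
with BH when $\bSig=\bs I$.
\item In the composite-null problem, $\RC(\alpha)$ is admissible, and its FDR is
at most $\alpha n_0/n$ if $\alpha\le1/2$.
\item If all $\sigma_{ij}\ge0$, then $\RC(\alpha)$ almost surely rejects every
hypothesis that BH rejects at level $\alpha$.
\item In the point-null problem, Theorems~\ref{THM_POWER}--\ref{THM_TRANSFER} hold
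with the conditions on $s_i$ deleted.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

\begin{remark}\label{REM_TOTAL}
The vector loss in part~(i) cannot be replaced by the sum of its components. A
procedure that is admissible under the total loss is admissible under the vector
loss. If $\bSig=\bs I$ and its FDR is identically $\alpha n_0/n$, it must therefore
be BH. But \citet{CS2005b} proved that the step-up procedure is inadmissible under
the total loss in this problem.
\end{remark}

\subsection{Exponential families, regression and graphical models}

Let $\bs Y$ have a Lebesgue density proportional to
$h(\bs y)\exp(\bs\eta\tp\bs y)$ on $\mathbb R^d$, where $h$ is positive on an open
convex set and zero elsewhere. We test $\eta_i=0$ against $\eta_i\neq0$ for
$i=1,\dots,n$, where $n\le d$. The parameter set is open and convex, and contains
a point at which all $n$ nulls hold. Let $F_i$ be the null conditional
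distribution function of $Y_i$ given $\bs Y_{-i}$, evaluated at $Y_i$, and put
\[
P_i=2\min(F_i,1-F_i),\qquad s_i=\operatorname{sign}(F_i-1/2),\qquad
W_i=(\bs Y_{-i},s_i).
\]

Two examples are of particular interest. The first is the linear model
$\bs Z\sim N_m(\bs A\bs\beta,\sigma^2\bs I)$, where $\sigma^2$ is unknown, $\bs A$
has full column rank $n<m$, and the hypotheses are $\beta_i=0$. The second is a
sample of size $m\ge q$ from $N_q(\bs0,\bs\Gamma^{-1})$, where $\bs\Gamma$ is
unknown and the hypotheses are $\Gamma_{jk}=0$ for $j<k$.

\begin{thm}\label{THM_EXPFAM}
In every such family there is a nonrandomized admissible procedure that satisfies
\eqref{EQ_EXACT} and parts (i) and (ii) of Theorem~\ref{THM_POWER} at every
parameter value, with $\bs\eta$ in place of $\bth$. In the two examples, the $P_i$
are the usual two-sided $t$-test $p$-values for regression coefficients and
partial correlations, and no other admissible procedure satisfies
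\eqref{EQ_EXACT}.
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

\section{Discussion}\label{SEC_DISCUSSION}

Under a known covariance matrix there is no conflict between vector-loss
admissibility, FDR control and power of the BH type. Admissibility and the FDR
function of BH single out one procedure, and that procedure has power guarantees
which hold for every covariance. This answers the question of \citet{GC2026a}.
Proposition~\ref{PROP_MRD} explains why we had to leave their step-down class, and
Remark~\ref{REM_TOTAL} shows that the exact FDR identity can be incompatible with
admissibility under the total loss.

The main limitation is computational. Evaluating $\cT^\ell0$ directly requires
nested one-dimensional integrals, at a cost that grows exponentially with $\ell$.
\citet{FL2022} report the same obstacle for their refinement. We do not know
whether $\RC(\alpha)$, or another admissible procedure with the same guarantees,
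can be computed in polynomial time.

The power bounds are guarantees in expectation and in probability. Outside the
setting of Theorem~\ref{THM_ONE_SIDED}(iii), we do not claim that the RC rejection
set contains that of a corrected BH procedure for every sample. Nor do the bounds
capture the gains that MRD can draw from strong correlation when signals are
sparse. Budgets that depend on the other residuals may recover some of those
gains, and Lemmas~\ref{LEM_CALIBRATION} and~\ref{LEM_MISSED} apply to any such
choice. Finally, testing means when the covariance matrix is entirely unknown lies
outside Theorem~\ref{THM_EXPFAM}, because the null hypotheses are then not linear
in the natural parameter.

\appendix
\section{Appendix}\label{SEC_APPENDIX}

The proofs appear in the order of the statements. Lemma~\ref{LEM_CALIBRATION} uses
only (P1) and (P3), and its existence assertion uses only (P1).
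Lemma~\ref{LEM_MISSED} uses only (P2).

\proofof{Proposition~\ref{PROP_MRD}}

\begin{proof}
Let $\omega$ be the common value of $(\bSig^{-1})_{ll}$ for $l\le3$, and fix $b$
with $1/(2\rho)<b<1$. Given $L>0$, let $j\in\{1,2,3\}$ maximize $h_j(L)$. Define
$\bs a$ by $a_j=-2\rho bL\sqrt\omega$, by $a_l=bL\sqrt\omega$ for the other two
indices $l\le3$, and by $a_l=0$ for $l>3$. Put $\bth=\bSig\bs a$. Then
$\theta_j=0$ and $\theta_l=0$ for $l>3$, so at most two nulls are false.

Since $\E_{\bth}\bs Y=\bs a$, the residual $U_j$ has mean $-2\rho bL$, and the
other two residuals in the block have mean $bL$. All have variance one. With
probability tending to one as $L\to\infty$, we therefore have $|U_j|>L>|U_l|$ for
both of these indices $l$. In that case
\[
h_j(|U_j|)>h_j(L)\ge h_l(L)>h_l(|U_l|).
\]
The law of the scores outside the block does not depend on $L$, while
$\max_{l\le3}h_l(L)\to\infty$. Hence, with probability tending to one, the true
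null $H_{0j}$ is rejected at the first stage. At least a third of the discoveries
are then false.
\end{proof}

\proofof{Lemma~\ref{LEM_MT}}

\begin{proof}
Let $\nu$ be the null conditional law of $Y_i$ given $\bs Y_{-i}=\bs y_{-i}$. It is
nonatomic, and the conditional law under any $\bs\eta$ is proportional to
$e^{\eta_iy_i}\,d\nu$. Suppose that $\phi$ accepts on an interval and that a test
$\psi$ satisfies
\begin{equation}\label{EQ_MOMENTS}
\int(\psi-\phi)\,d\nu=\int y_i(\psi-\phi)\,d\nu=0 .
\end{equation}
We claim that $\int(\psi-\phi)e^{\eta_iy_i}\,d\nu<0$ for $\eta_i\neq0$, unless
$\psi=\phi$ almost everywhere. If the interval has finite endpoints $a<b$, subtract
from $e^{\eta_iy_i}$ the affine function that agrees with it at $a$ and $b$. The
difference is negative where $\phi=0$ and positive where $\phi=1$, apart from the
endpoints, and the claim follows. If the interval is a half-line with endpoint $a$,
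then $(y_i-a)(\psi-\phi)$ has constant sign. If it is null or the whole line, then
$\psi-\phi$ has constant sign. In these cases \eqref{EQ_MOMENTS} gives $\psi=\phi$.

Now let $\phi$ have interval sections, and let $\psi$ have risk nowhere larger.
The smooth function $\E_{\bs\eta}(\psi-\phi)$ is nonpositive on $\{\eta_i=0\}$ and
nonnegative elsewhere. So it vanishes on $\{\eta_i=0\}$, together with its
derivative in $\eta_i$. Under the null, $\bs Y_{-i}$ is complete, and
\eqref{EQ_MOMENTS} follows for almost every $\bs y_{-i}$. By the claim, $\psi=\phi$
almost everywhere. Hence $\phi$ is admissible.

Conversely, let $\psi$ be admissible, and put $\pi=\int\psi\,d\nu$. For
$0\le u\le\pi$, let $\phi_u$ reject on the lower tail of $\nu$-mass $u$ and the
upper tail of $\nu$-mass $\pi-u$. The integral $\int y_i\phi_u\,d\nu$ is continuous
and nonincreasing in $u$. At $u=0$ and $u=\pi$ it takes the largest and smallest
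values possible for a test of size $\pi$. So \eqref{EQ_MOMENTS} holds with
$\phi=\phi_u$ for some $u$, and the least such $u$ is a measurable function of
$\bs y_{-i}$. By the claim, the resulting test dominates $\psi$ unless it equals
$\psi$ almost everywhere.
\end{proof}

\proofof{Lemma~\ref{LEM_CALIBRATION}}

\begin{proof}
\emph{Existence.} On each ray, $J^\tau(t)=\int_0^tdp/R_i^\tau$ has slope between
$1/n$ and $1$. By Fubini's theorem it is Borel in $w$, so $\cT\tau$ is a cutoff
system. If $\tau\le\tau'$, then $R_i^\tau\le R_i^{\tau'}$ and hence
$\cT\tau\le\cT\tau'$. The same is true for inequalities that hold almost
everywhere. Therefore $\cT^\ell0$ increases to a limit $\underline\tau$,
$\cT^\ell1$ decreases to a limit $\overline\tau$, and
$\underline\tau\le\overline\tau$.

Suppose that $\tau^\ell\to\tau$ pointwise. Then
$\phi_j^{\tau^\ell}\to\phi_j^\tau$ outside $\{P_j=\tau_j(W_j)\}$, which is a null
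set by (P1). By dominated convergence,
$\delta_\ell=\sup_t|J^{\tau^\ell}(t)-J^\tau(t)|\to0$ on almost every ray. The lower
bound on the slopes gives $|(\cT\tau^\ell)_i-(\cT\tau)_i|\le n\delta_\ell$ there.
Applying this to the two monotone sequences shows that $\underline\tau$ and
$\overline\tau$ are both calibrated.

\emph{Equality of the two limits.} Put
$d_i=v_i^{\overline\tau}-v_i^{\underline\tau}$. Since
$R_i^{\overline\tau}\ge R_i^{\underline\tau}$, equation \eqref{EQ_CALIBRATED} gives
$\int_0^1d_i\,dp\le0$ on almost every ray. By (P1), this means that
$\E_{\bs0}[d_i\mid W_i]\le0$. On the other hand, $\sum_id_i\ge0$ by
\eqref{EQ_SHARES}, because $\overline\tau$ rejects whenever $\underline\tau$ does.
Taking expectations shows that both inequalities are equalities:
\begin{equation}\label{EQ_BALANCE}
\E_{\bs0}[d_i\mid W_i]=0\quad\text{for all }i,\qquad\sum_id_i=0,
\qquad\text{almost surely}.
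\end{equation}
Let $Q$ be as in (P3), and put $Q_i(w)=Q(\bs\xi_i(\underline\tau_i(w),w))$. If
$\underline\tau_i(w)$ is $0$ or $1$, this is read as a one-sided limit. By
\eqref{EQ_BALANCE},
\begin{equation}\label{EQ_ENERGY}
\sum_{i=1}^n\E_{\bs0}\big[d_i\,\{Q-Q_i(W_i)\}\big]=0 .
\end{equation}
There are three cases, apart from null sets.
\begin{itemize}
\item If $P_i<\underline\tau_i$, then
$d_i=1/R_i^{\overline\tau}-1/R_i^{\underline\tau}\le0$ and $Q>Q_i$.
\item If $\underline\tau_i<P_i<\overline\tau_i$, then
$d_i=1/R_i^{\overline\tau}>0$ and $Q<Q_i$.
\item If $P_i>\overline\tau_i$, then $d_i=0$.
\end{itemize}
Every integrand in \eqref{EQ_ENERGY} is thus nonpositive, and it is negative in the
second case. Hence
$\E_{\bs0}(\overline\tau_i-\underline\tau_i)
=\Prob_{\bs0}(\underline\tau_i<P_i<\overline\tau_i)=0$,
and $\underline\tau=\overline\tau$ almost everywhere.

\emph{Comparison and uniqueness.} If $\tau'$ spends at most the budget, then
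$\tau'\le\cT\tau'$ almost everywhere. Hence $\tau'\le\cT^\ell\tau'\le\cT^\ell1$ for
all $\ell$, and $\tau'\le\overline\tau$. If $\tau'$ is calibrated, then in addition
$\tau'=\cT^\ell\tau'\ge\cT^\ell0$, so $\tau'\ge\underline\tau$.
\end{proof}

\proofof{Theorem~\ref{THM_MAIN}}

\begin{proof}
Part~(i) was noted after Lemma~\ref{LEM_MT}.

For any nonrandomized procedure, let $b_i(\bs y_{-i},s)=\int_0^1v_i\,dp$, the
integral being taken along the ray $(\bs y_{-i},s)$. If $\theta_i=0$, then $s_i$ is
a fair sign independent of $\bs Y_{-i}$, and (P1) gives
\begin{equation}\label{EQ_CONTRIBUTION}
\E_{\bth}[v_i\ind\{s_i=s\}]=\tfrac12\,\E_{\bth}\,b_i(\bs Y_{-i},s).
\end{equation}
For $\RC(\alpha)$ we have $b_i=\alpha/n$ almost everywhere. Summing over the true
nulls proves (ii).

For (iii), let $\bs\phi$ be admissible and satisfy \eqref{EQ_EXACT}. By
Lemma~\ref{LEM_MT}, it is nonrandomized and has interval sections. Fix $i$, and
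consider the vectors $\bth$ whose only zero coordinate is $\theta_i$. For these,
\eqref{EQ_EXACT} and \eqref{EQ_CONTRIBUTION} give
$\E_{\bth}\,b_i(\bs Y_{-i},s)=\alpha/n$. The laws of $\bs Y_{-i}$ form an
exponential family whose natural parameter $\bth_{-i}$ ranges over an open set. By
completeness, $b_i=\alpha/n$ almost everywhere.

Since $\phi_i\le nv_i$, the rejected values of $p$ have measure at most $\alpha<1$
on almost every ray. For almost every $\bs y_{-i}$, the acceptance interval
therefore meets both $\{x_i>0\}$ and $\{x_i<0\}$. On each of the two rays, the
rejected values of $p$ then form an interval with left endpoint $0$. Thus $\bs\phi$
is defined by the cutoff system $\tau_i(w)=\int_0^1\phi_i\,dp$. This system spends
exactly $\alpha/n$, so it is calibrated. By Lemma~\ref{LEM_CALIBRATION}, $\bs\phi$
is $\RC(\alpha)$.

For (iv), let $R_i^0$ be the number of BH rejections when $P_i$ is replaced by
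zero. BH rejects $H_{0i}$ if and only if $P_i\le\alpha R_i^0/n$, and it then makes
exactly $R_i^0$ rejections; see, for example, \citet[Lemma~1]{FL2022}. If
$\bSig=\bs I$, then $R_i^0$ is a function of $\bs Y_{-i}=\bs X_{-i}$. So BH has the
cutoff system $\tau_i=\alpha R_i^0/n$, which spends $\tau_i/R_i^0=\alpha/n$ on every
ray. Uniqueness completes the proof.
\end{proof}

\proofof{Lemma~\ref{LEM_MISSED}}

\begin{proof}
Consider a ray with $s\theta_i\ge0$ on which \eqref{EQ_RAY_CONDITION} holds, and
write $f=f_i(\cdot\mid w)$. If $0<\tau_i<1$, then (P2) gives
\[
\int_{\tau_i}^1g_if\,dp\le f(\tau_i)\int_{\tau_i}^1g_i\,dp
\le cf(\tau_i)\int_0^{\tau_i}v_i\ind_B\,dp
\le c\int_0^{\tau_i}v_i\ind_Bf\,dp .
\]
If $\tau_i=1$, the left side is zero. If $\tau_i=0$, it is zero by
\eqref{EQ_RAY_CONDITION}. Averaging over $W_i$, we obtain
\begin{equation}\label{EQ_ONE_INDEX}
\E_{\bth}\big[g_i(1-\phi_i)\ind\{s_i\theta_i\ge0\}\big]\le c\,\E_{\bth}[v_i\ind_B].
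\end{equation}
Now sum over $i$ and use $\sum_iv_i\le1$.
\end{proof}

\proofof{Theorem~\ref{THM_POWER}}

\begin{proof}
(i) Take $g_i=\ind\{P_i\le t\}$, and let $B$ be the whole sample space. The left
side of \eqref{EQ_RAY_CONDITION} is at most $t$, and the integral on the right
equals $\alpha/n$. So Lemma~\ref{LEM_MISSED} applies with $c=nt/\alpha$.

(ii) Take the same $g_i$ with $t=\alpha r/n$, and let $B=\{R\le2r\}$. On a ray with
$\tau_i\ge t$, the left side of \eqref{EQ_RAY_CONDITION} is zero. On a ray with
$\tau_i<t$, the amount spent outside $B$ is at most $t/(2r)=\alpha/(2n)$. Hence
$\int_0^{\tau_i}v_i\ind_B\,dp\ge\alpha/(2n)=t/(2r)$. So Lemma~\ref{LEM_MISSED}
applies with $c=2r$. On $B\cap\{N(t)\ge5r\}$ we have $M(t)\ge3r$, and therefore
\[
3r\big[\Prob_{\bth}(B)-\Prob_{\bth}\{N(t)<5r\}\big]\le\E_{\bth}M(t)
\le2r\,\Prob_{\bth}(B).
\]
Rearranging gives (ii).

(iii) For $i\in S$, let $c_i=z_{\tau_i/2}$, with $\tau_i$ evaluated at
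$(\bs Y_{-i},\operatorname{sign}\theta_i)$, and put
$\Lambda_i=\exp(|\theta_i|c_i-\theta_i^2/2)$. Both are functions of $\bs Y_{-i}$.
Integrating over the correctly signed ray only, we get from \eqref{EQ_DENSITY} that
\[
\E_{\bth}[v_i\mid\bs Y_{-i}]
\ge\frac12\int_0^{\tau_i}v_i\,e^{|\theta_i|z_{p/2}-\theta_i^2/2}\,dp
\ge\frac{\alpha}{2n}\Lambda_i .
\]
Hence $\sum_{i\in S}\E_{\bth}\Lambda_i\le2n/\alpha$.

Let $g(x)=\Phi(\mu/2-\mu^{-1}\log x)$ for $x\ge1$. Given $\bs Y_{-i}$, a correctly
signed rejection of $H_{0i}$ has probability
\[
\Phi(|\theta_i|-c_i)
=\Phi\Big(\frac{|\theta_i|}2-\frac{\log\Lambda_i}{|\theta_i|}\Big)
\ge g(1+\Lambda_i).
\]
Since $g'(x)=-\mu^{-1}\Phi'(\mu/2+\mu^{-1}\log x)$, the function $g$ is decreasing
and convex on $[1,\infty)$. By Jensen's inequality, the average of these
probabilities over $\bs Y$ and $i\in S$ is at least $g(1+2n/(\alpha k))$.
\end{proof}

\proofof{Theorem~\ref{THM_WEAK}}

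\begin{proof}
Let $H$ be the limiting distribution of the means, let $G_n$ be the empirical
distribution function of the $p$-values, and put
\[
G(t)=\int\{\bar\Phi(z_{t/2}-\theta)+\bar\Phi(z_{t/2}+\theta)\}\,dH(\theta).
\]
Then $\E G_n(t)\to G(t)$. The derivative
$G'(t)=\int e^{-\theta^2/2}\cosh(\theta z_{t/2})\,dH(\theta)$ is strictly decreasing
and tends to infinity as $t\downarrow0$. So $G(t)/t$ decreases strictly from
$\infty$ to $1$, and there is a unique $t^*\in(0,1)$ with $G(t^*)=t^*/\alpha$.

The inequality of \citet{Gebelein1941} states that square-integrable functions of
$X_i$ and of $X_j$ have correlation at most $|\sigma_{ij}|$ in absolute value.
Hence $G_n(t)$ and $N(t)/n$ have variance $O(n^{-\gamma})$. In particular,
$G_n\to G$ in probability, uniformly in $t$ by monotonicity. As in
\citet{STS2004}, it follows that the BH cutoff $\sup\{t:G_n(t)\ge t/\alpha\}$ tends
to $t^*$ in probability.

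Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $\bs X$, and write
$\tau_I=\tau_I(W_I)$. It suffices to prove that $\tau_I\to t^*$ in probability.
Indeed, the probability that the two procedures disagree on $H_{0I}$ then has upper
limit at most $G(t^*+\delta)-G(t^*-\delta)$, for every small $\delta>0$.

\emph{Step 1: $R/n$ is bounded away from zero.} Choose $\epsilon\in(0,1)$ with
$G(\alpha\epsilon)>10\epsilon$. Since $\E N(t)\ge n\E G_n(t)/2$, Chebyshev's
inequality gives $\Prob\{N(\alpha\epsilon)<5\epsilon n\}=O(n^{-\gamma})$. By
Theorem~\ref{THM_POWER}(ii),
\begin{equation}\label{EQ_START}
\Prob(R\le2\epsilon n)=O(n^{-\gamma}).
\end{equation}

\emph{Step 2: little is spent on improbable events.} Let $B=B_n$ satisfy
$\Prob(B)\to0$, and put $\Delta=\int_0^\alpha(1+nv_I)\ind_B\,dp$, the integral being
taken along the ray $W_I$ of the $I$th hypothesis. We claim that $\Delta\to0$ in
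probability. By \eqref{EQ_DENSITY}, for $L>0$, $0<\delta<\alpha$ and nonnegative
functions $g_i$,
\begin{equation}\label{EQ_CHANGE}
\E\Big[\ind\{|\theta_I|\le L\}\int_\delta^\alpha g_I\,dp\Big]
\le2e^{L^2/2+Lz_{\delta/2}}\;\E\,g_I(\bs X).
\end{equation}
We have
\[
(1+nv_I)\ind_B\le\Big(1+\frac1{2\epsilon}\Big)\ind_B+nv_I\ind\{R\le2\epsilon n\}.
\]
For the first term, apply \eqref{EQ_CHANGE} with $g_i=\ind_B$ and $\delta$ fixed.
This gives $\E[\ind\{|\theta_I|\le L\}\int_0^\alpha\ind_B\,dp]\le\delta+o(1)$, and
$\delta$ is arbitrary. For the second term, take $\delta=n^{-2}$. The range
$p<\delta$ contributes at most $1/n$. Since $z_{\delta/2}\le2\sqrt{\log n}$, the
factor in \eqref{EQ_CHANGE} is $n^{o(1)}$. By \eqref{EQ_SHARES} and
\eqref{EQ_START},
\[
\E\big[nv_I\ind\{R\le2\epsilon n\}\big]\le\Prob(R\le2\epsilon n)=O(n^{-\gamma}).
\]
Thus $\E[\ind\{|\theta_I|\le L\}\Delta]\to0$ for each $L$. The claim follows because
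the laws of $\theta_I$ are tight.

\emph{Step 3: identification of the limit.} Let $0<a\le b<1/\alpha$, and suppose
that $B=\{R/n\notin[a,b]\}$ has probability tending to zero. We have
$\alpha=\int_0^{\tau_I}nv_I\,dp$, and the integrand lies in $[1/b,1/a]$ outside $B$.
Hence $(\tau_I-\Delta)/b\le\alpha\le\tau_I/a+\Delta$, and Step~2 gives
\begin{equation}\label{EQ_SANDWICH}
\alpha a-o_P(1)\le\tau_I\le\alpha b+o_P(1).
\end{equation}
For any $t$,
\[
G_n(t)-\frac1n\#\{i:\tau_i(W_i)<t\}\le\frac Rn
\le G_n(t)+\frac1n\#\{i:\tau_i(W_i)>t\}.
\]
Together with \eqref{EQ_SANDWICH} and the continuity of $G$, this yields
\begin{equation}\label{EQ_IMPROVED}
G(\alpha a)-o_P(1)\le R/n\le G(\alpha b)+o_P(1).
\end{equation}
Let $a_*=\sup\{a:\Prob(R<an)\to0\}$ and $b_*=\inf\{b:\Prob(R>bn)\to0\}$. By Step~1,
$2\epsilon\le a_*\le b_*\le1$. Letting $a\uparrow a_*$ and $b\downarrow b_*$ in
\eqref{EQ_IMPROVED} gives $a_*\ge G(\alpha a_*)$ and $b_*\le G(\alpha b_*)$. Since
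$G(t)/t$ is strictly decreasing, $\alpha a_*\ge t^*\ge\alpha b_*$. So
$\alpha a_*=\alpha b_*=t^*$, and \eqref{EQ_SANDWICH} gives $\tau_I\to t^*$ in
probability.
\end{proof}

\proofof{Theorem~\ref{THM_TRANSFER}}

\begin{proof}
Let $u_i(\bs x)$ be the conditional expectation of
$\ind\{i\in\mathcal R_\psi\}/\max(|\mathcal R_\psi|,1)$ given $\bs X=\bs x$. Take the
budget $\kappa_i(w)=K\int_0^1u_i\,dp$, and let $\bs\phi$ be defined by its
calibrated cutoff system. This procedure is admissible. If $\theta_i=0$, then (P1)
and \eqref{EQ_CALIBRATED} give
$\E_{\bth}v_i\le\E_{\bth}\kappa_i(W_i)=K\E_{\bth}u_i$. Summing over the true nulls
proves the first inequality.

On almost every ray with $\tau_i<1$ the whole budget is spent. So
\eqref{EQ_RAY_CONDITION} holds with $g_i=u_i$, $c=1/K$, and $B$ the whole sample
space. It holds trivially when $\tau_i=1$. Lemma~\ref{LEM_MISSED} now gives the
second inequality.
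\end{proof}

\proofof{the bound in Remark~\ref{REM_ITERATES}}

\begin{proof}
A superscript $(j)$ refers to the cutoffs $\cT^j0$. For $0\le j<\ell$, put
$\tilde v_i=\phi_i^{(j+1)}/R_i^{(j)}$. By \eqref{EQ_OPERATOR}, it integrates to
$\alpha/n$ on each ray. The indices rejected by $\bs\phi^{(j)}$ contribute at most
one in total to $\sum_i\tilde v_i$, and each newly rejected index contributes at
most one. The derivation of \eqref{EQ_ONE_INDEX} applies to $\bs\phi^{(j+1)}$ with
$\tilde v_i$ in place of $v_i$. Therefore
\[
\E_{\bth}M^{(\ell)}(t)\le\E_{\bth}M^{(j+1)}(t)
\le\frac{nt}\alpha\,\E_{\bth}\big[1+R^{(j+1)}-R^{(j)}\big].
\]
Average over $j$ and use $R^{(\ell)}\le n$.
\end{proof}

\proofof{Theorem~\ref{THM_ONE_SIDED}}

\begin{proof}
We first show that, in the point-null problem, the admissible tests are exactly
those of the form $\ind\{P_i\le\tau_i(W_i)\}$. By the Neyman--Pearson lemma, such a
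test is strictly more powerful at every $\bth$ with $\theta_i>0$ than any different
test with the same conditional size $\tau_i(W_i)$. So every admissible test has
this form. Conversely, if a test has risk nowhere larger than one of this form,
then by continuity their power functions agree on $\{\theta_i=0\}$. By
completeness they have the same conditional size, and so they coincide.

(i) By the preceding paragraph and (P1), $\RC(\alpha)$ is admissible and has FDR
$\alpha n_0/n$. Any other such procedure is defined by a cutoff system. Taking
$\theta_i=0$ and $\bth_{-i}\in(0,\infty)^{n-1}$, we see from completeness that it
spends $\alpha/n$ on almost every ray. Lemma~\ref{LEM_CALIBRATION} gives uniqueness.
The case $\bSig=\bs I$ is as in Theorem~\ref{THM_MAIN}(iv).

(ii) A test whose risk is nowhere larger in the composite-null problem has risk
nowhere larger in the point-null problem. It therefore coincides with the RC test.
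If $\theta_i\le0$ and $p\le\alpha\le1/2$, then $f_i(p\mid w)\le1$. Since
$\tau_i\le\alpha$, it follows that $\E_{\bth}v_i\le\alpha/n$.

(iii) As $p$ increases along a ray, no coordinate of $\bs X$ increases. So the BH
count $R$ is nonincreasing in $p$. BH rejects $H_{0i}$ when $p\le\alpha R/n$, and
these values of $p$ therefore form an interval with endpoints $0$ and some
$\tau_i'(w)$. For $p<p'<\tau_i'$, the count at $p$ is at least the count at $p'$,
which is at least $np'/\alpha$. Hence $R\ge n\tau_i'/\alpha$ on $(0,\tau_i')$, and
$\tau'$ spends at most $\alpha/n$. The last assertion of
Lemma~\ref{LEM_CALIBRATION} applies.

(iv) Property (P2) now holds on every ray. Hence Lemma~\ref{LEM_MISSED},
Theorem~\ref{THM_POWER}(i) and (ii), and Theorem~\ref{THM_TRANSFER} hold without
the sign conditions. In the proof of Theorem~\ref{THM_POWER}(iii), take
$c_i=z_{\tau_i}$; the factor $1/2$ disappears, which improves the bound. In the
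proof of Theorem~\ref{THM_WEAK}, take $G(t)=\int\bar\Phi(z_t-\theta)\,dH(\theta)$.
Its derivative $\int e^{\theta z_t-\theta^2/2}\,dH(\theta)$ is again strictly
decreasing and unbounded. Inequality \eqref{EQ_CHANGE} holds with the constant
factor $e^{L^2/2+L|z_\alpha|}$, and the rest is unchanged.
\end{proof}

\proofof{Theorem~\ref{THM_EXPFAM}}

\begin{proof}
For almost every $\bs y_{-i}$, the null conditional density of $Y_i$ is positive on
an interval and zero elsewhere. So $(P_i,W_i)$ determines $\bs Y$, and rays are
defined as before. Under $\eta_i=0$, the variables $P_i$, $s_i$ and $\bs Y_{-i}$ are
independent, $P_i$ is uniform, and $s_i$ is a fair sign. In general
$f_i(p\mid w)$ is proportional to $e^{\eta_iy_i}$ along the ray, and $sy_i$
decreases with $p$. Thus (P1) and (P2) hold.

The existence part of Lemma~\ref{LEM_CALIBRATION} shows that $\lim_\ell\cT^\ell0$
is calibrated for the budget $\alpha/n$. The resulting procedure is admissible by
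Lemma~\ref{LEM_MT}. The proofs of \eqref{EQ_EXACT} and of
Theorem~\ref{THM_POWER}(i) and (ii) are unchanged. If (P3) also holds, then so do
the uniqueness arguments of Lemma~\ref{LEM_CALIBRATION} and
Theorem~\ref{THM_MAIN}(iii), with $\E_{\bs0}$ taken at a parameter point where all
the nulls are true.

It remains to treat the examples. In the linear model, take
$\bs Y=(\bs A\tp\bs Z,\|\bs Z\|^2)$ and
$\bs\eta=(\bs\beta/\sigma^2,-1/(2\sigma^2))$. Let $D$ be the residual sum of squares
and put $\nu=m-n$. In the graphical model, let $\bs Y$ consist of the distinct
entries of the sample cross-product matrix, so that the tested natural parameters
are the $-\Gamma_{jk}$. Let $D$ be the determinant of that matrix and put
$\nu=m-q+1$. In both cases $h=D^{\nu/2-1}$ on an open convex set. As a function of
a tested coordinate $y_i$,
\[
D=D_i(\bs y_{-i})\,(1-\varrho_i^2),
\]
where $D_i>0$ and the sample partial correlation $\varrho_i$ is an increasing
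affine function of $y_i$. So the null conditional density of $\varrho_i$ is
proportional to $(1-\varrho_i^2)^{\nu/2-1}$ on $(-1,1)$. It follows that $P_i$ is
the two-sided $p$-value of the $t$-statistic
$\sqrt\nu\,\varrho_i(1-\varrho_i^2)^{-1/2}$. Moreover, $D$ increases strictly with
$p$ along every ray, so (P3) holds with $Q=-\arctan D$.

Finally, nothing changes if tests may use the original data. Conditioning such a
test on the sufficient statistic $\bs Y$ preserves its risk. If the test is
admissible, the conditioned test takes only the values $0$ and $1$ by
Lemma~\ref{LEM_MT}, and so the two agree almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2024)]{ACR2024}
Abraham, K., Castillo, I. and Roquain, E. (2024).
Sharp multiple testing boundary for sparse sequences.
\emph{Ann. Statist.} \textbf{52}, 1564--1591.

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
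Benjamini, Y. and Hochberg, Y. (1995).
Controlling the false discovery rate: a practical and powerful approach to
multiple testing. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{57}, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{BY2001}
Benjamini, Y. and Yekutieli, D. (2001).
The control of the false discovery rate in multiple testing under dependency.
\emph{Ann. Statist.} \textbf{29}, 1165--1188.

\bibitem[Benjamini and Yekutieli(2005)]{BY2005}
Benjamini, Y. and Yekutieli, D. (2005).
False discovery rate--adjusted multiple confidence intervals for selected
parameters. \emph{J. Amer. Statist. Assoc.} \textbf{100}, 71--81.

\bibitem[Cohen and Sackrowitz(2005a)]{CS2005a}
Cohen, A. and Sackrowitz, H.~B. (2005a).
Decision theory results for one-sided multiple comparison procedures.
\emph{Ann. Statist.} \textbf{33}, 126--144.

\bibitem[Cohen and Sackrowitz(2005b)]{CS2005b}
Cohen, A. and Sackrowitz, H.~B. (2005b).
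Characterization of Bayes procedures for multiple endpoint problems and
inadmissibility of the step-up procedure.
\emph{Ann. Statist.} \textbf{33}, 145--158.

\bibitem[Cohen and Sackrowitz(2008)]{CS2008}
Cohen, A. and Sackrowitz, H.~B. (2008).
Multiple testing of two-sided alternatives with dependent data.
\emph{Statist. Sinica} \textbf{18}, 1593--1602.

\bibitem[Cohen et~al.(2009)]{CSX2009}
Cohen, A., Sackrowitz, H.~B. and Xu, M. (2009).
A new multiple testing method in the dependent case.
\emph{Ann. Statist.} \textbf{37}, 1518--1544.

\bibitem[Dobriban(2026)]{Dobriban2026}
Dobriban, E. (2026).
The Benjamini--Hochberg procedure can fail to control the FDR for correlated
two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Fan et~al.(2012)]{FHG2012}
Fan, J., Han, X. and Gu, W. (2012).
Estimating false discovery proportion under arbitrary covariance dependence.
\emph{J. Amer. Statist. Assoc.} \textbf{107}, 1019--1035.

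\bibitem[Fithian and Lei(2022)]{FL2022}
Fithian, W. and Lei, L. (2022).
Conditional calibration for false discovery rate control under dependence.
\emph{Ann. Statist.} \textbf{50}, 3091--3118. Numbering follows arXiv:2007.10438.

\bibitem[Gebelein(1941)]{Gebelein1941}
Gebelein, H. (1941).
Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und
sein Zusammenhang mit der Ausgleichsrechnung.
\emph{Z. Angew. Math. Mech.} \textbf{21}, 364--379.

\bibitem[Ghosh and Sarkar(2026)]{GS2026}
Ghosh, D. and Sarkar, S.~K. (2026).
Further results on controlling the false discovery rate in two-sided Gaussian mean
testing. arXiv:2608.21267.

\bibitem[Ghosh and Chakrabarti(2026a)]{GC2026a}
Ghosh, P. and Chakrabarti, A. (2026a).
Admissibility of adaptive monotone step-down multiple testing procedures under
arbitrary covariance dependence. arXiv:2605.27625.

\bibitem[Ghosh and Chakrabarti(2026b)]{GC2026b}
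Ghosh, P. and Chakrabarti, A. (2026b).
Covariance-adaptive residualization and stagewise calibration for dependent
multiple testing. arXiv:2606.07466.

\bibitem[Lei(2026)]{Lei2026}
Lei, L. (2026).
How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR?
arXiv:2607.14812.

\bibitem[Luo et~al.(2022)]{LFL2022}
Luo, Y., Fithian, W. and Lei, L. (2022).
Improving knockoffs with conditional calibration. arXiv:2208.09542.

\bibitem[Matthes and Truax(1967)]{MT1967}
Matthes, T.~K. and Truax, D.~R. (1967).
Tests of composite hypotheses for the multivariate exponential family.
\emph{Ann. Math. Statist.} \textbf{38}, 681--697.

\bibitem[Ramdas(2026)]{Ramdas2026}
Ramdas, A. (2026).
Anchored multiple testing: a transparent use of e-closure to improve FDR
procedures. arXiv:2610.11279.

\bibitem[Sarkar and Zhang(2025)]{SZ2025}
Sarkar, S.~K. and Zhang, S. (2025).
Shifted BH methods for controlling false discovery rate in multiple testing of the
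means of correlated normals against two-sided alternatives.
\emph{J. Statist. Plann. Inference} \textbf{236}, 106238.

\bibitem[Storey et~al.(2004)]{STS2004}
Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004).
Strong control, conservative point estimation and simultaneous conservative
consistency of false discovery rates: a unified approach.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{66}, 187--205.

\bibitem[Sun and Wang(2026)]{SW2026}
Sun, L. and Wang, R. (2026).
Admissibility and complete classes for false discovery rate control with e-values.
arXiv:2607.14380.

\bibitem[Wei(2026)]{Wei2026}
Wei, Z. (2026).
Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian
dependence. arXiv:2611.40273.

\end{thebibliography}

\end{document}
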